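# How Many Duplication Trees Does Back-Pressure Multicast Need in Balanced Directed Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized multicast policy of Cai, Llorca, Tulino, and Molisch keeps a queue for every subset of the $D$ destinations. Its practical variant keeps only the subsets found in $K$ fixed duplication trees, and its throughput loss has been assessed only by simulation. We bound this loss, for well-chosen trees, in networks with fixed link capacities that are $\beta$-balanced: the two directions of every cut differ in capacity by a factor of at most $\beta$. Links may be one-way. One tree supports the entire stability region scaled down by $O(\beta\log^2 D/\log\log D)$, regardless of the network size. When $K$ exceeds a fixed power of $\log D$, the factor is $O(\beta(1+\log D/\log K)^2)$. Conversely, there are networks with symmetric links in which every choice of $N$ subsets loses $\Omega(\log D/\log((N/D)\log D))$. For bounded $\beta$, a constant fraction of the region can therefore be guaranteed with $D^{1+\epsilon}$ queues per node, but not with $D^{1+o(1)}$. The factor $\beta$ is unavoidable with polynomially many queues when $\beta\le D^{1-\epsilon}$.

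**Index Terms:** Multicast, back-pressure, duplication tree, stability region, Eulerian networks.

## I. Introduction

Streaming to many receivers is efficient when a packet crosses shared links once and is copied further downstream. The GDCNC policy of Cai et al. [1] makes these decisions locally. It labels each packet with the destinations it still has to serve and applies back-pressure to the labels. This is throughput-optimal, but it takes $2^D-1$ queues per node.

The reduced policy GDCNC-R [1, Sec. VI] admits only the labels of $K$ *duplication trees*. Such a tree fixes how the destination set is split, while leaving the routes and the places of duplication free to change from packet to packet. In the experiments of [1], a single tree loses about 2% of the throughput, and the authors note that they have no analytical bound. This suggests two questions:

- ***Number of trees:*** *how many trees, or queues, guarantee a given fraction of the stability region?*
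- ***Network structure:*** *which property of a network allows a few trees to suffice?*

We show that the relevant property is cut balance. Two-way links are not required.

### A. Related Work

*Dynamic control.* Back-pressure [2] needs one queue per destination for unicast. For broadcast, [3] gives an optimal policy with exponentially many queues and a heuristic with fewer packet classes. The policy of [4] avoids subset queues by computing trees centrally.

*Tree packing.* In Eulerian networks ($\beta=1$), splitting off the relays [5] and applying Edmonds' theorem [6] attains the multicast cut bound [7]. Recent work gives optimal schedules with $O(D^2)$ overlay trees [8, Thm. 3.2], which translates into $O(D^3)$ queues. It gives no guarantee for few trees.

*Thin trees.* With symmetric links, a tree that is thin across all cuts [9] can be routed by the multicommodity flow–cut theorem [10]. The recently announced strong thin tree theorem [11] then yields a loss of $O(\log D)$ for one tree, which is better than Theorem 1 in that special case. This approach fails with one-way links. On a directed cycle of length $D$, unit demands along the reversed cycle satisfy every cut condition, yet need congestion $D-1$. For balanced digraphs, [12] gives polylogarithmic oblivious routing from a single source. The demands of a duplication tree have many sources, and we know of no earlier polylogarithmic bound for them.

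*Borrowed tools.* We use the constant integrality ratio of the asymmetric traveling salesman LP [13], [14], repeated reduction to representatives [15], and the exponential potential of [16]. The growth argument of Lemma 2 and the high-girth graphs of Theorem 3 have counterparts in the theory of spanners [17].

### B. Contributions

1. In every $\beta$-balanced network, one duplication tree has loss $O(\beta\log^2D/\log\log D)$, simultaneously for all sources and rates (Theorem 1).
2. In the same networks, $K\ge(\log D)^{c_0}$ trees have loss $O(\beta(1+\log D/\log K)^2)$, where $c_0$ is an absolute constant (Theorem 2).
3. We prove two lower bounds that apply to arbitrary label sets, chosen with full knowledge of the network (Theorems 3 and 4).
4. For fixed $\beta$, these results determine when the worst-case loss is bounded. They also show that it is $\Theta(\beta)$ with between $D^{1+\epsilon}$ and polynomially many queues, if $\beta\le D^{1-\epsilon}$ (Corollary 1).

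**Organization:** Section II gives the model, and Section III reduces it to routing in a random tour. Sections IV and V treat one tree and $K$ trees. Section VI presents the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

**Notation:** Logarithms are binary unless a base is shown. Inequalities between vectors hold entrywise. For lengths $\ell$ and a load vector $f$, we write $\ell(f)=\sum_g\ell_gf_g$. A walk is identified with its vector of traversal counts.

## II. System Model

### A. Network Model

The network is a strongly connected digraph with positive rational link capacities $C$. The destination set is $\mathcal D$, with $D=|\mathcal D|\ge4$. Packets for $\mathcal D$ arrive at each source $\sigma$ at rate $\lambda_\sigma$.

**Definition 1.** For an integer $\beta\ge1$, the network is *$\beta$-balanced* if there is a circulation $C'$ with $C/\beta\le C'\le C$.

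By Hoffman's circulation theorem, this holds exactly when the capacity leaving each node set is at most $\beta$ times the capacity entering it (see [12]). Networks with *symmetric* links, $C_{ij}=C_{ji}$, are 1-balanced. So are one-way rings and tori with uniform capacities.

### B. Duplication Trees and Routes

A *status* is a nonempty subset of $\mathcal D$. A *duplication tree* [1] is a binary tree of statuses whose root is $\mathcal D$, whose leaves are the singletons, and in which the two children of each internal vertex partition it. It has $2D-1$ statuses.

A *family* $\mathcal F$ is a set of statuses containing those of at least one duplication tree. A policy that uses $\mathcal F$ keeps $|\mathcal F|$ queues per node.

**Definition 2.** An *$\mathcal F$-route* from $\sigma$ consists of a duplication tree with statuses in $\mathcal F$ and a walk, possibly empty, for each of its statuses. The walk of the root starts at $\sigma$. The walk of a child starts where that of its parent ends. The walk of $\{d\}$ ends at $d$.

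**Remark 1.** In [1], a destination removes itself from the status of any passing packet, which can produce a status outside $\mathcal F$. Here it may do so if the result is in $\mathcal F$, and it may also relay the packet unchanged. Unchanged relaying is obtained in the model of [1] by attaching each receiver to its host as a pendant node.

### C. Throughput Loss

Let $\Lambda(\mathcal F)$ be the set of rate vectors that can be split over $\mathcal F$-routes within the capacities. A policy that uses $\mathcal F$ delivers each packet along an $\mathcal F$-route, so it cannot sustain rates outside this set. Allowing all statuses gives the multicast stability region $\Lambda$.

**Definition 3.** The *loss* of $\mathcal F$ is $\inf\{\alpha\ge1:\Lambda\subseteq\alpha\Lambda(\mathcal F)\}$. The loss of a set of duplication trees is that of the family of their statuses.

If $\ell\ge0$ are link lengths under which every $\mathcal F$-route has length at least $h>0$, then

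$$\|\lambda\|_1\le \ell(C)/h\qquad\text{for all }\lambda\in\Lambda(\mathcal F).\tag{1}$$

## III. Reduction to a Random Tour

We use three known results.

- **Splitting off [5].** In an Eulerian directed multigraph, the arcs entering and leaving any node can be paired and joined so that arc-connectivities between the other nodes are preserved.
- **Tours [14].** Let $y$ be a nonnegative circulation that sends at least 1 out of every nonempty proper node set. For all lengths $\ell\ge0$, some closed walk through all nodes has length at most $22\,\ell(y)$.
- **Branchings [6].** If every nonempty node set avoiding $r$ is entered by at least $K$ arcs, there are $K$ arc-disjoint spanning arborescences rooted at $r$.

A *demand* is an ordered pair $(u,v)$ of destinations. To *route* it is to choose a distribution on walks from $u$ to $v$. Its *load* is the expected walk.

**Lemma 1.** For every $\beta$-balanced network there are a digraph $H$ on $\mathcal D$ with at most $D^2$ arcs, and a random closed walk in $H$ through all destinations, with the following property. Call this walk the *tour*, and let $x$ be its expectation. Suppose that $K$ spanning arborescences of demands with a common root can be routed in $H$ with total load at most $\gamma Kx$. Then some $K$ duplication trees have loss at most $\beta(1+44\gamma)$.

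*Proof:* Replace $C$ by a rational circulation $C'$ as in Definition 1. This costs a factor of at most $\beta$. Scale $C'$ to integers, and let $\kappa$ be the least capacity of a cut separating two destinations. Such a minimum cut has capacity $\kappa$ in each direction, and every route crosses it. Hence every feasible $\lambda$ has $\|\lambda\|_1\le2\kappa$.

Split off all nodes outside $\mathcal D$. This gives a digraph $H$ with arc multiplicities $c$, whose arcs represent walks that fit together within $C'$. The tour theorem applies to $c/\kappa$ for every $\ell$. By separation, there is a finitely supported random tour with $x\le22c/\kappa$. Delete the arcs with $x_g=0$.

An arborescence defines a duplication tree as follows. Node $v$ receives a packet whose status consists of $v$ and its descendants. It splits off and transmits the statuses of its children one at a time, until only $\{v\}$ remains.

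Given a feasible $\lambda$, first send all packets to the common root. This fits within $C'$, because every multicast route contains a walk to that node. Then give each arborescence rate $\|\lambda\|_1/K$. The resulting load in $H$ is at most $2\kappa\gamma x\le44\gamma c$. ∎

**Remark 2.** Every duplication in these routes transmits one copy and keeps the other, as GDCNC-R requires. The routes can therefore serve as the comparison policy in the drift argument of [1, Thm. 2]. The controller needs only the trees, and need not know these routes or the rates.

Fix one visit to each destination in every tour. For $M\subseteq\mathcal D$ with $m=|M|\ge2$, the fixed visits to $M$ cut the tour into $m$ walks, called *steps*. Let $p(\omega)$ be the probability that step $\omega$ occurs. Let $P(u,v)$ be the sum of $p(\omega)$ over steps from $u$ to $v$. Then $P$ is doubly stochastic with zero diagonal, and

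$$\sum_\omega p(\omega)\,\omega=x.\tag{2}$$

The *step chain* starts at a uniform node of $M$. At each node it draws a fresh outgoing step according to $p$. It is stationary, and each of its steps has expectation $x/m$.

## IV. One Duplication Tree

Following a single tour would put a full unit of load on arcs where $x$ may be tiny. We need pairs of destinations joined by many different short walks. The next lemma finds such a pair at the first time the step chain stops spreading exponentially.

**Lemma 2.** Let $a\ge2$, let $\ell>0$ be lengths on $H$, and let $M\subseteq\mathcal D$ have $m\ge2$ nodes. Some demand between distinct nodes of $M$ can be routed with a load $f$ satisfying

$$f\le28a^4x,\qquad \ell(f)\le4\lceil\log_am\rceil\,\ell(x)/m.$$

*Proof:* Put $r=\ell(x)/m$. Give step $\omega$ the weight $\tilde p(\omega)=p(\omega)a^{-\ell(\omega)/r}$, and let $\tilde P$ be the corresponding matrix. A step of the chain has mean length $r$. By Jensen's inequality, the entries of $\tilde P^j$ sum to at least $ma^{-j}$, so one of them is at least $a^{-j}/m$.

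Define $\theta_j=a^{-2j}/(j+1)^2$. Let $j\ge1$ be least such that $\tilde P^j$ has an entry of at least $\theta_j$. Then $j\le\lceil\log_am\rceil$, and all entries of $\tilde P^i$ are at most $\theta_i$ for $0\le i<j$.

If the large entry is $\tilde P^j(v,v)$, then $j\ge2$ and

$$\theta_j\le\sum_{u\ne v}\tilde P(v,u)\tilde P^{j-1}(u,v)\le\max_{u\ne v}\tilde P^{j-1}(u,v).$$

In either case there are $u\ne v$ and a positive $h\in\{j-1,j\}$ with $\tilde P^h(u,v)\ge\theta_j$.

Route $(u,v)$ by drawing a sequence of $h$ steps from $u$ to $v$, with probability proportional to the product of their weights. The expected number of uses of $\omega$ is at most

$$\frac{p(\omega)}{\theta_j}\sum_{i=0}^{h-1}\theta_i\theta_{h-1-i}
=\frac{p(\omega)\,a^{-2(h-1)}}{\theta_j}\sum_{i=1}^{h}\frac1{i^2(h+1-i)^2}\le28a^4p(\omega).$$

Here the last sum is at most $4\zeta(2)/(h+1)^2<7/(h+1)^2$. With (2), this proves the first bound.

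The chosen walk $W$ satisfies $\mathbb E\,a^{\ell(W)/r}=P^h(u,v)/\tilde P^h(u,v)\le1/\theta_j$. Jensen's inequality gives $\ell(f)\le r\log_a(1/\theta_j)\le4jr$. ∎

**Theorem 1.** Every $\beta$-balanced network has a duplication tree with loss $O(\beta\log^2D/\log\log D)$.

*Proof:* Set $a=\max\{2,(\log D)^{1/5}\}$, $A=28a^4$, and $t=\lceil\log_aD\rceil$. Start with $M=\mathcal D$ and accumulated load $F=0$. While $|M|\ge2$, apply Lemma 2 with

$$\ell_g=\frac1{x_g}\exp\Big(\frac{F_g}{Ax_g}\Big).$$

For the resulting demand $(u,v)$, make $u$ the parent of $v$, remove $v$ from $M$, and add $f$ to $F$. This builds a spanning arborescence.

The potential $\Phi=\ell(x)$ is initially at most $D^2$. Since $f\le Ax$ and $e^y-1\le2y$ on $[0,1]$, an iteration with $|M|=m$ increases it by at most $2\ell(f)/A\le8t\Phi/(Am)$. Its final value is thus at most $D^2\exp(8t\ln D/A)$. Each term of $\Phi$ obeys the same bound, so

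$$F\le(2A+8t)(\ln D)\,x=O(\log^2D/\log\log D)\,x.$$

Lemma 1 completes the proof. ∎

## V. Several Duplication Trees

The preceding construction pays a factor $\ln D$ for removing nodes one at a time. With more trees, one round can shrink $M$ by a power of $K$.

**Lemma 3.** There is an absolute constant $k_0$ with the following property. Let $k\ge\max\{k_0,\log D\}$ and $K\ge k^{180}$ be integers, and let $M\subseteq\mathcal D$ have $m\ge2$ nodes. There are a nonempty $M'\subseteq M$ and a multiset of demands on $M$ such that:

- (a) $|M'|\le\max\{1,27m/k\}$;
- (b) every node of $M\setminus M'$ is reached from $M'$ by $K$ demand-disjoint paths of demands;
- (c) the demands can be routed with total load $O(1+\log_kD)\,Kx$.

*Proof:* See Appendix A. ∎

**Theorem 2.** There is an absolute constant $c_0$ such that, for $K\ge(\log D)^{c_0}$, every $\beta$-balanced network has $K$ duplication trees with loss

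$$O\big(\beta\,(1+\log D/\log K)^2\big).$$

*Proof:* Take $k=\lfloor K^{1/180}\rfloor$, with $c_0$ large enough that $k\ge\max\{k_0,27^2,\log D\}$. Repeated use of Lemma 3 gives

$$\mathcal D=M_0\supset M_1\supset\dots\supset M_s=\{r\},\qquad s=O(1+\log_kD).$$

Collect the demands of all rounds. Let $U$ be a nonempty set avoiding $r$, and let $i$ be the largest index with $U\cap M_i\ne\emptyset$. Then $U$ misses $M_{i+1}$, so by (b) at least $K$ demands enter it.

The branching theorem gives $K$ demand-disjoint arborescences rooted at $r$. By (c), their total load is $O((1+\log_kD)^2)Kx$. Apply Lemma 1. ∎

## VI. Lower Bounds

The next two results concern arbitrary families. A family of $N$ statuses may support far more than $N/D$ duplication trees, since pieces of different trees can be combined.

### A. Number of Queues

**Theorem 3.** For all $D\ge4$ and $N\ge2D-1$, there is a single-source network with symmetric links in which every family of at most $N$ statuses has loss

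$$\Omega\left(\frac{\log D}{\log\big((N/D)\log D\big)}\right).$$

*Proof:* A small family forces each route to connect many pairs from one short list. In a graph of high girth, all listed pairs can be made distant at little cost. Appendix B gives the details. ∎

### B. Imbalance

**Theorem 4.** For every integer $1\le\beta\le D/2$, there is a single-source $\beta$-balanced network in which every family of $N$ statuses has loss at least

$$\frac{\beta\log(D/\beta)}{32\log N}.$$

*Proof:* See Appendix C. The network has $\binom D\beta$ relays. ∎

### C. Consequences

For $N\ge 2D-1$, let $\rho(D,N,\beta)$ be the supremum, over $\beta$-balanced networks with $D$ destinations, of the least loss of a family with at most $N$ statuses.

**Corollary 1.** As $D\to\infty$:

1. For fixed $\beta$, $\rho(D,N,\beta)$ is bounded if and only if $\liminf\log N/\log D>1$.
2. For fixed $\epsilon>0$ and $c$, if $D^{1+\epsilon}\le N\le D^c$ and $\beta\le D^{1-\epsilon}$, then $\rho(D,N,\beta)=\Theta(\beta)$.

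*Proof:* The upper bounds follow from Theorem 2 with $K=\lfloor N/(2D)\rfloor$. The lower bounds follow from Theorems 3 and 4, respectively. ∎

With $\beta=\lfloor D/2\rfloor$, Theorem 4 shows that polynomially many queues can lose $\Omega(D/\log D)$. Sending $D$ separate unicast copies loses at most $D$ [1, Prop. 1]. Without balance, no rule for choosing polynomially many trees can guarantee much more than unicast.

## VII. Conclusions

In networks of bounded imbalance, one duplication tree retains an inverse polylogarithmic fraction of the stability region. For a constant fraction, $D^{\Omega(1)}$ trees are sufficient and, in the worst case, necessary.

The bounds do not determine the loss in every regime. For one tree and $\beta=1$, it lies between the orders $\log D/\log\log D$ and $\log^2D/\log\log D$. For $D^\epsilon$ trees, it lies between the orders $1/\epsilon$ and $1/\epsilon^2$. The constants in Theorem 2 are large. Our guarantees concern throughput only, and they do not cover the layered graphs of service chains, which are not balanced.

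## Appendix A: Proof of Lemma 3

Set

$$L=k^2,\qquad S=k^6,\qquad b=k^{30},\qquad \tau=3+\log_bm.$$

Then $K\ge b^6$ and, for large $k_0$, $\tau\le k$. To route $(u,v)$ *directly* is to draw a step from $u$ to $v$ with probability $p(\omega)/P(u,v)$. By (2), this has load at most $x/P(u,v)$.

Suppose first that $m\le b$. Take $\lceil2KP(u,v)\rceil\le3KP(u,v)$ copies of every pair with $P(u,v)\ge1/(2m^2)$, routed directly. Their load is at most $3Kx$. The tour enters every nonempty proper subset of $M$, and the omitted entries of $P$ sum to at most $1/2$. Every such subset is therefore entered by at least $K$ demands. By Menger's theorem, any singleton serves as $M'$.

Now let $m>b$. We construct a small random multiset of demands, called a *batch*, and then take many independent batches.

### A. Smooth Intervals

Let $X_0,\dots,X_S$ be the nodes of the step chain. For $i\le j$, put $z_{ij}=P^{j-i}(X_i,X_j)$, so that $z_{ii}=1$. Call $(i,j)$ with $i<j$ *smooth* if

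$$z_{is}\,z_{s+1,j}\le b^3z_{ij}\qquad\text{for all }i\le s<j.\tag{3}$$

For $i\le i'\le j'\le j$, double stochasticity gives

$$\mathbb E\,\frac{z_{ij}}{z_{i'j'}}\le\frac1m\sum_{u,u',v',v}P^{i'-i}(u,u')\,P^{j-j'}(v',v)\,P^{j-i}(u,v)=1.$$

Also $\Pr[z_{0S}<1/(bm)]\le1/b$. Thus, except with probability $O(S^4/b)$,

$$z_{ij}\le b\,z_{i'j'}\ \text{ for all such nested pairs},\qquad z_{0S}\ge1/(bm).\tag{4}$$

Assume (4), and let $i_1<\dots<i_q$ contain no smooth pair. We claim that $z_{i_1i_q}\le b^{-(q-1)}$. This is clear for $q=1$. Otherwise, (3) fails for $(i_1,i_q)$ at some $s$, say with $i_h\le s<i_{h+1}$. By (4) and induction,

$$z_{i_1i_q}<b^{-3}z_{i_1s}\,z_{s+1,i_q}\le b^{-1}z_{i_1i_h}\,z_{i_{h+1}i_q}\le b^{-(q-1)}.$$

Since (4) also gives $z_{i_1i_q}\ge1/(b^2m)$, we obtain $q\le\tau$.

The Gallai–Milgram theorem [18] partitions the nodes of a digraph into at most as many directed paths as its independence number. Hence, under (4), *any set of times can be partitioned into at most $\tau$ increasing sequences whose consecutive pairs are smooth.*

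### B. Construction of a Batch

The step chain may keep returning to the same nodes. We therefore supplement it with pieces of tours, whose fixed visits are distinct.

Call a step from $u$ to $v$ *light* if $P(u,v)<b^{-2}$, and *heavy* otherwise. Let $\pi(w)$ be the probability that the tour enters $w$ by a light step. The *depth* of a node in a tour is the number of consecutive heavy steps just before it, and is infinite if no step is light. A batch has three parts.

1. *Segment.* Draw a tour and an independent uniform node of $M$. Take $S+L$ consecutive nodes of $M$ along the tour, starting there. Add their heavy steps as demands. *Mark* each of the last $S$ nodes whose depth is at least $L$.

2. *Spine.* Draw $X_0,\dots,X_S$ independently of the segment. Call time $i\ge1$ a *head* if the step into $X_i$ is light. If (4) holds, partition the heads as in Part A, by a fixed rule. For each consecutive pair $(i,j)$ in a sequence, *select* $(i,j)$ and add the demand $(X_i,X_j)$.

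3. *Branches.* For each head $i$, draw a fresh tour conditioned on entering $X_i$ by a light step. Follow it from $X_i$, stopping before the next light step or once $L$ nodes have been taken. Mark these nodes, including $X_i$, and add the steps between them as demands.

Let $Y_v$ count the marks on $v$. The segment contributes $(S/m)\Pr[\mathrm{depth}(v)\ge L]$ to its mean. The expected number of heads at $w$ is $S\pi(w)/m$, so the branches contribute $(S/m)\Pr[\mathrm{depth}(v)<L]$. Therefore

$$\mathbb EY_v=S/m.\tag{5}$$

### C. Routing a Batch

Route the segment and branch demands directly. Each has load at most $b^2x$. By the counting used for (5), a pair $(u,v)$ occurs among them at most $3(S/m)P(u,v)$ times in expectation. Their mean load is thus at most $3Sx/m$.

Let $E_{ijuv}$ be the event that $(i,j)$ is selected with $X_i=u$ and $X_j=v$. Call it *rare* if

$$\Pr[E_{ijuv}]<P^{j-i}(u,v)/(bm).$$

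Summing these thresholds shows that some rare event occurs with probability at most $(S+1)^2/b$.

If $E_{ijuv}$ is not rare, route its demand by the conditional law, given $E_{ijuv}$, of the spine between times $i$ and $j$. Let $\omega$ be a step from $w$ to $w'$, and let $i\le s<j$. Then

$$\Pr[E_{ijuv},\ \text{step }s+1\text{ is }\omega]\le\frac1m\,P^{s-i}(u,w)\,p(\omega)\,P^{j-s-1}(w',v).$$

Selected pairs are smooth. So whenever the left side is positive, (3) bounds the right side by $b^3p(\omega)P^{j-i}(u,v)/m$. Dividing by $\Pr[E_{ijuv}]$ and using (2), we find that this demand has load at most $Sb^4x$.

Averaging the conditional laws recovers the selected parts of the spine. Each spine step lies in at most $\tau$ selected intervals, so the spine demands have mean load at most $\tau Sx/m$.

*Discard* the batch if (4) fails, if a rare event occurs, or if the segment and the branches are not pairwise disjoint as subsets of $M$. Its load then satisfies

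$$\mathbb E[\text{load}]\le(\tau+3)Sx/m,\qquad \text{load}\le(S^2b^4+3SLb^2)\,x\le b^5x.\tag{6}$$

### D. Coverage

We first bound the probability of an intersection. The expected number of heads at nodes with $\pi(w)<1/b$ is at most $S/b$.

Condition on the segment, on the spine up to time $i-1$, and on the earlier branches. The probability that $i$ is a head at a given $w$ is at most $b^{-2}$. Hence the probability that it is a head with $\pi(X_i)\ge1/b$ whose branch contains a given $v$ is at most

$$b^{-2}\sum_{w:\ \pi(w)\ge1/b}\frac{\Pr[\text{the last light step of the tour up to }v\text{ enters }w]}{\pi(w)}\le\frac1b.$$

At most $3SL$ nodes have already been used. An intersection thus has probability $O(S^2L/b)$. Altogether, the batch is discarded with probability $O(S^4/b)\le k^{-3}$.

In a retained batch all marks are on distinct nodes. Each marked node can be reached by demands from at least $L$ distinct nodes, unless it lies in the branch of one of the first $L$ heads of a sequence. There are at most $\tau L^2\le S/k$ such exceptions.

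Let $Z$ contain each node of $M$ independently with probability $1/k$. Say that a batch *serves* $v$ if it is retained, marks $v$, and contains a path of demands from $Z$ to $v$. Let $I_v\le Y_v$ be the indicator of this event. A batch has at most $2SL$ marks, so

$$\mathbb E\sum_v(Y_v-I_v)\le2SLk^{-3}+S/k+S(1-1/k)^L\le4S/k.$$

By Markov's inequality, we can fix $Z$ with $|Z|\le3m/k$ such that this expectation, now over the batch alone, is at most $12S/k$. By (5), at most $24m/k$ nodes are served with probability below $S/(2m)$. Let $M'$ consist of these nodes and $Z$. It is nonempty, since no node is served if $Z$ is empty. This proves (a).

### E. Sampling

Take $\lceil4Km/S\rceil$ independent batches. A node outside $M'$ is served by at least $2K$ of them in expectation. By the Chernoff bound, it is served by fewer than $K$ with probability at most $e^{-K/4}$. Paths in different batches are demand-disjoint.

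By (6), the total load on an arc $g$ has mean at most $5(\tau+3)Kx_g$, and each batch contributes at most $b^5x_g$. Since $K\ge b^6$, the Chernoff bound shows that the total exceeds $30(\tau+3)Kx_g$ with probability at most $2^{-b}$.

Finally, $De^{-K/4}+D^22^{-b}<1$, so some outcome satisfies both (b) and (c). ∎

## Appendix B: Proof of Theorem 3

Every loss is at least 1, so we may assume $N\le D^2$. Set

$$k=\lceil24(N/D)\log^3D\rceil,\qquad g=\Big\lfloor\frac{\log D}{2\log(8k)}\Big\rfloor.$$

We prove that the loss is at least $g/24$. We may assume $g\ge1$.

### A. The Network

A random graph on $D$ nodes with edge probability $8k/D$ has $4k(D-1)$ edges in expectation. Its expected number of cycles of length at most $2g$ is at most $(8k)^{2g}\le D$. Deleting an edge from each gives a graph of girth greater than $2g$ with at least $kD$ edges.

Take a minimal node set $U$, with $|U|\ge2$, that spans at least $k(|U|-1)$ edges, and keep exactly that many. Every nonempty $U'\subseteq U$ spans at most $k(|U'|-1)$ of them. By Nash-Williams' theorem [19], they split into $k$ forests, which must be spanning trees of $U$.

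Glue copies of this graph at one node to obtain a *core* with $n\in[D/2,D]$ nodes. The core has girth greater than $2g$ and is a union of $k$ edge-disjoint spanning trees. Give its edges capacity 1 in each direction, and make all its nodes destinations. Attach the source and the remaining destinations to one core node by two-way links of capacity $k$. Rate $k$ lies in $\Lambda$.

Given a family with at most $N$ statuses, intersect every status with the core. Each route restricts to a route for the core destinations that uses the projected family and no additional links. It therefore suffices to bound the rate of a family $\mathcal F$ of at most $N$ subsets of the core.

### B. A Short List of Pairs

Join two statuses of $\mathcal F$ if they differ in exactly one destination, and label the edge with that destination. A subgraph of the hypercube on $s$ vertices has average degree at most $\log s$ [20]. Repeatedly deleting a vertex of least degree therefore orients our graph with out-degrees at most $\log N$.

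*List* a pair of destinations if either:

- it is itself a status in $\mathcal F$; or
- it labels a two-edge path whose edges are not both directed into the middle vertex.

At most $N+2N\log^2N\le12N\log^2D\le kn/g$ pairs are listed.

We claim that every duplication tree in $\mathcal F$ has at least $n/6$ listed pairs of leaves joined by edge-disjoint tree paths. Let $c$ be the number of internal vertices with two leaf children. Each gives a listed pair.

There are $c-1$ internal vertices with no leaf child. The $n-2c$ vertices with exactly one leaf child thus form at most $2c-1$ chains, which contain at least $(n-6c)/3$ disjoint consecutive triples.

Consider such a triple $q_0\supset q_1\supset q_2$, and let $q_3$ be the non-leaf child of $q_2$. The edge $q_1q_2$ is directed out of $q_1$ or out of $q_2$. Accordingly, the labels of $q_0q_1q_2$ or those of $q_1q_2q_3$ form a listed pair. All the tree paths obtained are edge-disjoint. Their number is at least $c+\max\{0,(n-6c)/3\}\ge n/6$.

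### C. Lengths

By the girth bound, each listed pair is joined by at most one core path with at most $g$ edges. Give one edge of each such path length $g$. Give the other core edges length 1 and the attached links length 0, in both directions. Every listed pair is then at distance at least $g$, and

$$\ell(C)\le2\big(kn+g\cdot kn/g\big)=4kn.$$

In a route, the walks along a tree path between two leaves connect the two destinations. By Part B, every route has length at least $gn/6$. By (1), the rate is at most $24k/g$. ∎

## Appendix C: Proof of Theorem 4

Take a source $\sigma$ and a relay $r_A$ for each of the $R=\binom D\beta$ sets $A\subseteq\mathcal D$ of size $\beta$. Add links $(\sigma,r_A)$ and $(r_A,d)$, for $d\in A$, of capacity 1. Add links $(d,\sigma)$ of capacity $R/D$. Lowering the links $(r_A,d)$ to $1/\beta$ gives a circulation, so the network is $\beta$-balanced.

Cover $\mathcal D$ by $\lceil D/\beta\rceil$ sets of size $\beta$, and average this cover over all permutations of $\mathcal D$. This shows that rate $R/\lceil D/\beta\rceil\ge R\beta/(2D)$ lies in $\Lambda$.

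Fix a family $\mathcal F$ of size $N$, noting that $N\ge D\ge2\beta$. A *difference* is a set $q\setminus q'$ with $q\in\mathcal F$ and $q'\in\mathcal F\cup\{\emptyset\}$. Put

$$j=\Big\lceil\frac{3\log N}{\log(D/\beta)}\Big\rceil\le\frac{4\log N}{\log(D/\beta)}.$$

Call $r_A$ *exceptional* if $A$ contains a difference of size at least $j$. The fraction of exceptional relays is at most $2N^2(\beta/D)^j\le2/N\le1/\beta$.

In a route, call each traversal of a link $(\sigma,r_A)$ an *entry*. The entries form a forest under ancestry. Assign each destination to the last entry on its way from the source. The set assigned to an entry at $r_A$ is contained in $A$.

If the entry has status $q$, and its children in the forest have statuses $q_1,\dots,q_c$, this set is $q\setminus(q_1\cup\dots\cup q_c)$. It is a union of at most $\max\{1,2c-1\}$ differences. This is immediate for $c\le1$. For $c\ge2$, let $q^*$ be the lowest common ancestor of the $q_i$ in the duplication tree. Take $q\setminus q^*$ and apply induction to the two children of $q^*$.

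A route with $e$ entries thus splits $\mathcal D$ into at most $3e$ differences. Those at non-exceptional relays have size below $j$, while an entry at an exceptional relay is assigned at most $\beta$ destinations.

Give $(\sigma,r_A)$ length $3j$, plus $\beta$ if $r_A$ is exceptional. Give all other links length 0. Every route has length at least $D$, and $\ell(C)\le(3j+1)R\le4jR$. By (1), the rate is at most $4jR/D$. The loss is therefore at least

$$\frac{\beta}{8j}\ge\frac{\beta\log(D/\beta)}{32\log N}.\qquad∎$$
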